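# A Short Walk: Trust Regions for Neural Quantum States That Do Not Shrink with System Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Wavefunction Optimization (PWO) trains neural quantum states by minimizing a policy-gradient surrogate. Its improvement bound, due to Duque et al. (2026), multiplies the infidelity of an update by a coefficient that grows linearly with the number of spins $N$ and contains the largest local energy. We prove bounds whose coefficient is independent of $N$. We update amplitude and phase in turn, and relax the update by an unweighted random walk of mean duration $\beta$. For every Hamiltonian and every finite update, the surrogate error is then at most $1/(2\beta)$ times a divergence that matches the infidelity to second order. For finite-range networks with bounded amplitude ratios, a size-independent bound holds without the walk. Both bounds are sharp within a factor of two. As a consequence, for every stoquastic Hamiltonian with bounded interaction strength per spin, $T$ explicit proximal updates decrease the energy monotonically to within $O(T^{-1/2})$ per spin of the ground state, uniformly in $N$ and without a spectral gap. On the transverse-field Ising chain, updates covered by the earlier clipped certificate need $\Omega(N)$ steps to reach a fixed accuracy per spin.

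## 1 Introduction

The ground state of $N$ interacting spins is a vector with $2^N$ entries, so large systems must be treated with compressed representations. Neural quantum states (NQS) use a neural network for this purpose and train it by minimizing the energy (Carleo and Troyer, 2017). Autoregressive networks are convenient because they can be sampled exactly (Sharir et al., 2020).

An optimizer must decide how far to trust the information collected at the current state. Duque et al. (2026) approached this question through trust-region reinforcement learning (Kakade and Langford, 2002; Schulman et al., 2015, 2017). They introduced PWO and bounded the energy change by a surrogate plus an infidelity penalty.

That penalty depends on the system size twice. Its coefficient is of order $N$, and the infidelity of a small change to every spin is itself of order $N$. The gain from such a change is only of order $N$, so the certified step shrinks like $1/N$. The same restriction appears in the analysis of stochastic reconfiguration (SR) by Zhang et al. (2026). For arbitrary updates the extensive coefficient is necessary (Proposition 5.1). An improvement must therefore either use the structure of the network or process the update. We do both.

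**Contributions.**

- We prove an energy bound for relaxed updates whose coefficient involves no system size, Hamiltonian norm or local energy (Theorem 4.1). It covers complex wavefunctions and requires no clipping.
- For finite-range networks we remove the factor $N$ without relaxation (Theorem 4.3). For unmodified PWO with any network, we remove the local energies from the clipped certificate (Theorem 4.4).
- We obtain global convergence for stoquastic Hamiltonians in a number of updates independent of $N$ (Theorem 4.5).
- We give matching examples, and an $\Omega(N)$ lower bound for clipped updates and Krylov methods (Section 5).

Like the bounds they improve, our results concern exact expectations. Appendix B discusses cost and limitations.

## 2 Background

### 2.1 Neural Quantum States

Let $H$ be a Hermitian matrix indexed by a finite set $\Omega$, with smallest eigenvalue $E_0$. The energy of a unit vector is $E[\psi]=\langle\psi|H|\psi\rangle$, and its Born distribution is $P=|\psi|^2$. Reference and candidate wavefunctions are taken to be nowhere zero. Two states with a common support fit this setting after restricting $H$ to that support. The advantage is the centered local energy,

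$$A_\psi(s)=\frac{(H\psi)(s)}{\psi(s)}-E[\psi]=A^{\mathrm R}_\psi(s)+iA^{\mathrm I}_\psi(s).$$

An *update* consists of a ratio $r>0$ with $\mathbb E_Pr=1$ and a real phase increment $\alpha$, which need not be wrapped. It produces

$$\psi'=\sqrt r\,e^{i\alpha}\psi,\qquad P'=rP,\qquad \mathcal I=1-|\langle\psi|\psi'\rangle|^2 .$$

### 2.2 Proximal Wavefunction Optimization

The PWO surrogate is

$$S^{\mathrm{PWO}}=\mathbb E_P\big[rA^{\mathrm R}_\psi+2r\alpha A^{\mathrm I}_\psi\big].$$

The algorithm minimizes a clipped loss $L^{\mathrm{clip}}\ge S^{\mathrm{PWO}}$. We say that an update lies in the *clipping box* if $|r-1|\le\epsilon\le1$ and $|2\alpha|\le\delta\le\pi$ everywhere.

With the global phase chosen so that $\langle\psi|\psi'\rangle\ge0$, Theorem 4.2 of Duque et al. reads

$$E[\psi']-E[\psi]\le 2\operatorname{Re}\langle\psi'|H-E[\psi]|\psi\rangle+2\|H-E[\psi]\|\big(1-\sqrt{1-\mathcal I}\big).\tag{1}$$

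They deduce

$$E[\psi']-E[\psi]\le S^{\mathrm{PWO}}+2C\,\mathcal I,\qquad C=\|H-E[\psi]\|+\|A^{\mathrm R}_\psi\|_\infty+4\pi^2\|A^{\mathrm I}_\psi\|_\infty.\tag{2}$$

In the clipping box, their Corollary 4.3 gives a penalty of order $C(\epsilon^2+\delta^2)$. The constant $C$ is unbounded over $\psi$ even for one spin.

### 2.3 Local Hamiltonians

For $\Omega=\{\pm1\}^N$, call $H=\sum_Bh_B$ *$k$-local* if each $h_B$ acts on a set $B$ of at most $k$ spins. Let $s^X$ be $s$ with the spins in a nonempty set $X$ flipped, and put

$$J_X=\max_s|H_{s,s^X}|,\qquad g=\max_i\sum_{B\ni i}\|h_B\|,\qquad \gamma=\max_i\sum_{X\ni i}J_X\le2^{k-1}g.$$

For the Ising and $J_1$–$J_2$ models, $k$, $g$ and $\gamma$ do not depend on $N$. We assume $\gamma>0$. The Hamiltonian is *stoquastic* if $H_{su}\le0$ for all $s\ne u$.

## 3 Relaxed Proximal Wavefunction Optimization

### 3.1 Staggering the Channels

Our first change is to evaluate the imaginary advantage after the amplitude has moved. The *staggered surrogate* is

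$$S=\mathbb E_P\big[rA^{\mathrm R}_\psi+2r\alpha A^{\mathrm I}_{\sqrt r\psi}\big].$$

It equals $S^{\mathrm{PWO}}$ if only one channel changes, and also if $H$ and $\psi$ are real. Its error is controlled by $\mathcal D=\mathcal D_{\mathrm{mod}}+\mathcal D_{\mathrm{arg}}$, where the following sums run over ordered pairs:

$$\mathcal D_{\mathrm{mod}}=\frac12\sum_{s\ne u}|H_{su}|\sqrt{P_sP_u}\,(\sqrt{r_s}-\sqrt{r_u})^2,\qquad
\mathcal D_{\mathrm{arg}}=\frac12\sum_{s\ne u}|H_{su}|\sqrt{P'_sP'_u}\,(\alpha_s-\alpha_u)^2 .$$

**Proposition 3.1 (Dirichlet form of the surrogate error).** *Every update satisfies $|E[\psi']-E[\psi]-S|\le\mathcal D$. If $H$ is stoquastic, $\psi>0$ and $\alpha=0$, then $E[\psi']-E[\psi]-S=\mathcal D$.* The proof is in Appendix A.1.

This is a version of the classical ground-state representation. It shows that an update is costly only when it varies quickly between configurations coupled by $H$.

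### 3.2 Relaxing the Update

Our second change damps that variation. Call a continuous-time random walk on $\Omega$ *admissible* if its jump rates satisfy

$$c(s,u)\,c(u,s)\ge|H_{su}|^2\qquad(s\ne u).\tag{3}$$

Two choices are useful.

- The **Born walk** has $c(s,u)=|H_{su}|\,|\psi(u)/\psi(s)|$. It is reversible with respect to $P$.
- The **flip walk** has $c(s,s^X)=J_X$. It does not depend on the state.

Run the walk for an exponential time of mean $\beta$. Its transition matrix is then

$$R=(1-\beta L)^{-1},\qquad (Lf)(s)=\sum_{u\ne s}c(s,u)\big(f(u)-f(s)\big).$$

Treating measures as row vectors, define

$$\bar P=PR,\qquad \bar P'=P'R,\qquad \bar\alpha=\frac{(\alpha P')R}{\bar P'},$$

$$\bar\psi=\sqrt{\bar P/P}\;\psi,\qquad \chi=\sqrt{\bar P'/\bar P}\;\bar\psi,\qquad \bar\psi'=e^{i\bar\alpha}\chi .$$

Thus $\bar\alpha(u)$ is the mean phase increment carried by walkers that start from $P'$ and stop at $u$. **For the Born walk, $\bar\psi=\psi$**, so only the candidate changes.

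The staggered surrogate of the relaxed pair $(\bar\psi,\bar\psi')$ keeps the PWO form:

$$\bar S=\mathbb E_{\bar P'}\big[A^{\mathrm R}_{\bar\psi}+2\bar\alpha A^{\mathrm I}_\chi\big]=\mathbb E_P[\,r\,a+2r\alpha\,b\,],\qquad a=RA^{\mathrm R}_{\bar\psi},\quad b=RA^{\mathrm I}_\chi.\tag{4}$$

The advantage is now read at the end of the walk. Note that $b$ depends on $r$ but not on $\alpha$.

> **Algorithm 1: One relaxed PWO iteration**
>
> **Input:** $H$, a state $\psi$, an admissible walk, and $\beta>0$.
>
> 1. Sample $s\sim P$, walk to $u$, and store $A^{\mathrm R}_{\bar\psi}(u)$ as an estimate of $a(s)$.
> 2. Starting from $r=1$, decrease $\mathbb E_P[ra]+\frac1{4\beta}\mathrm{KL}(P'\|P)$.
> 3. Store $A^{\mathrm I}_\chi(u)$ as an estimate of $b(s)$.
> 4. Starting from $\alpha=0$, decrease $2\mathbb E_P[r\alpha b]+\frac1{2\beta}\operatorname{Var}_{P'}\alpha$.
> 5. Return $\bar\psi'$.

## 4 Theoretical Analysis

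We measure an update by

$$\mathcal K=\tfrac12\mathrm{KL}(P'\|P)+\operatorname{Var}_{P'}\alpha,$$

and write $\bar{\mathcal K}$ for the same quantity computed from $(\bar P,\bar P',\bar\alpha)$. To second order, both $\mathcal K$ and $\mathcal I$ equal $\frac14\operatorname{Var}_Pr+\operatorname{Var}_P\alpha$. In the clipping box (Appendix A.2),

$$\mathcal K\le5\,\mathcal I\qquad\text{and}\qquad\mathcal K\le\epsilon^2/2+\delta^2/4.\tag{5}$$

**Theorem 4.1 (Size-independent energy bound).** *For every Hermitian $H$, admissible walk, $\beta>0$ and update,*

$$\big|E[\bar\psi']-E[\bar\psi]-\bar S\big|\;\le\;\frac{\mathcal K-\bar{\mathcal K}}{2\beta}\;\le\;\frac{\mathcal K}{2\beta}.\tag{6}$$

*In particular, for the Born walk and an update in the clipping box,*

$$E[\bar\psi']-E[\psi]\le\bar S+\frac{5}{2\beta}\,\mathcal I .$$

The proof is in Appendix A.3.

The last display has the form of (2), with a freely chosen constant in place of $C$. Clipping (4) as in PWO can only increase it, so the upper bound also holds for the clipped loss.

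Relaxation does not achieve this by shortening the whole step. The flip walk changes a given spin with probability at most $\gamma\beta$. Every $m$-spin marginal of $\bar P'$ is therefore within $m\gamma\beta$ of that of $P'$ in total variation, however far $P'$ is from $P$.

**Corollary 4.2 (Descent at every step size).** *Take $r\propto e^{-4\beta a}$ and then $\alpha=-2\beta b$. For every $H$, admissible walk and $\beta>0$,*

$$E[\bar\psi']-E[\bar\psi]\le-\frac1{4\beta}\log\mathbb E_Pe^{-4\beta a}-2\beta\,\mathbb E_{P'}b^2 .$$

*The right side is negative unless $\bar\psi$ is an eigenvector of $H$.* The proof is in Appendix A.3.

A network with a bounded receptive field needs no walk.

**Theorem 4.3 (Finite-range networks).** *Let $H$ be $k$-local, and let $G$ be a graph on the spins with maximum degree $d$. Suppose that:*

1. *each of $\log P$, $\log P'$ and $\alpha$ is a sum of functions, each depending on one clique of $G$;*
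2. *$|\psi(s^X)|\le\kappa|\psi(s)|$ and $|\psi'(s^X)|\le\kappa|\psi'(s)|$ for all $s$ whenever $J_X>0$.*

*Then*

$$\big|E[\psi']-E[\psi]-S\big|\le\mathcal D\le4\kappa k(d+1)\gamma\;\mathcal K .$$

The proof is in Appendix A.4.

For an autoregressive network that reads the previous $\ell$ spins, one can take $d\le2\ell$. If its conditional probabilities are at least $p$, one can take $\kappa=p^{-k(\ell+1)/2}$. Neither quantity depends on $N$. No decay of correlations is assumed, so critical and ordered states are included. When $S=S^{\mathrm{PWO}}$, the theorem and (5) improve (2) in the clipping box by a factor of order $N$, with no change to PWO.

Our next result treats the original surrogate in general.

**Theorem 4.4 (Certificate for unmodified PWO).** *Let $\Lambda=\min_V\|H-V\|$, where $V$ ranges over real diagonal matrices, and let $J=\max_s\sum_{u\ne s}|H_{su}|$. Every update in the clipping box satisfies*

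$$E[\psi']-E[\psi]\le L^{\mathrm{clip}}+\tfrac12\Lambda(\sqrt2\,\epsilon+\delta)^2,\qquad |S^{\mathrm{PWO}}-S|\le\delta\sqrt{\mathcal D_{\mathrm{mod}}(\mathcal D_{\mathrm{mod}}+2J)}.$$

The proof is in Appendix A.5.

Here $\Lambda\le\|H-E[\psi]\|$, and $J\le\gamma N$ for local Hamiltonians. Table 1 collects the resulting penalties. Its third row uses $\mathcal D_{\mathrm{mod}}=O(\epsilon^2)$, which is Theorem 4.3 with $\alpha=0$.

| Method | Network | Order of penalty | Source |
|---|---|---|---|
| PWO | any | $(N+\lVert A_\psi\rVert_\infty)(\epsilon^2+\delta^2)$ | Duque et al. |
| PWO | any | $N(\epsilon^2+\delta^2)$ | Theorem 4.4 |
| PWO | finite range | $\epsilon^2+\delta^2+\sqrt N\epsilon\delta$ | Theorems 4.3, 4.4 |
| Staggered | finite range | $\epsilon^2+\delta^2$ | Theorem 4.3 |
| Staggered and relaxed | any | $(\epsilon^2+\delta^2)/\beta$ | Theorem 4.1 |

*Table 1: Penalties in the clipping box for fixed $k,g,d,\kappa$. Theorems 4.1 and 4.3 also apply outside the box.*

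Because (6) holds for updates of any size, it gives a global guarantee. For a positive distribution $P_t$ and the flip walk, write $\bar\psi_t=\sqrt{P_tR}$ and $a_t=RA^{\mathrm R}_{\bar\psi_t}$.

**Theorem 4.5 (Size-independent global convergence).** *Let $H$ be $k$-local and stoquastic. Start from the uniform distribution $P_0$ and iterate $P_{t+1}\propto P_te^{-4\beta a_t}$. Then $E[\bar\psi_t]$ is nonincreasing and*

$$\frac{E[\bar\psi_T]-E_0}{N}\le2g\gamma\beta+\frac{\log2}{4\beta T}.\tag{7}$$

*For $\beta=\sqrt{\log2/(8g\gamma T)}$, the right side is $\sqrt{2g\gamma\log 2/T}$.*

*More generally, let $P_1,\dots,P_T$ be any positive distributions, and set $\xi_t=a_t+\frac1{4\beta}\log(P_{t+1}/P_t)$. Then (7) holds with $E[\bar\psi_T]$ replaced by $\frac1T\sum_{t=1}^TE[\bar\psi_t]$, after adding to its right side*

$$\frac1{NT}\sum_{t=0}^{T-1}\big(\mathbb E_{P_{t+1}}\xi_t-\mathbb E_{P_*}\xi_t\big),$$

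*where $P_*$ is the Born distribution of a ground state.* The proof is in Appendix A.6.

The second statement covers networks that only approximate the update. A uniform error $\eta N$ in fitting $a_t$ costs at most $2\eta$ per spin. No lattice geometry, spectral gap or mixing condition is used.

## 5 Analytical Benchmarks

### 5.1 Independent Spins

Let $|+\rangle$ denote the uniform superposition.

**Proposition 5.1 (Sharpness).** *For the Hamiltonians $H=-h\sum_i\sigma^x_i$ with $h>0$, and the reference state $|+\rangle$, the following hold.*

1. *A bound on the surrogate error by a multiple of $\mathcal I$ or $\mathcal K$, valid for all small unrelaxed updates, needs a coefficient of at least $2hN$.*
2. *The coefficient $4h(d+1)$ given by Theorem 4.3 for $\kappa=1$ cannot be reduced below $2h(d+1)$, for any $d<N$.*
3. *As $h$ varies, the constant $1/(2\beta)$ in the first inequality of (6) is optimal. The coefficient of $\mathcal K$ alone cannot be reduced below $1/(4\beta)$.*
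4. *Replace $R$ by any rule that flips a random set, drawn independently of the configuration and containing each spin with probability at most $p\in[\frac1{4N},\frac14]$. The coefficient of $\mathcal K$ must be at least $h/(16p)$. The flip walk with $\beta=p/h$ achieves $h/(2p)$.*

The proof is in Appendix A.7.

### 5.2 Transverse-Field Ising Chain

Consider the first benchmark of Duque et al., $H=-\sum_i\sigma^z_i\sigma^z_{i+1}-\sum_i\sigma^x_i$, on a ring of $N\ge3$ spins.

**Proposition 5.2 (Extensive iteration counts).** *Let $T\ge1$. Suppose that the unit vector $\psi_T$ is obtained from $|+\rangle$ by $T$ updates in the clipping box, or lies in $\operatorname{span}\{H^j|+\rangle:0\le j\le T\}$. Then*

$$\frac{E[\psi_T]-E_0}N\ge\frac14-\sqrt{\frac{8T}N}.$$

The proof is in Appendix A.8.

The second case includes Lanczos, non-parametric SR with linear steps, and repeated exact minimization of the right side of (1). All these methods need at least $N/512$ steps to reach error $1/8$ per spin. Here $g=3$ and $\gamma=1$, so by Theorem 4.5, 267 relaxed updates suffice for every $N$.

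## 6 Related Work

**Trust regions.** The closest work is Duque et al. (2026), from which we take the surrogate and the question. Processing a candidate before accepting it goes back to conservative policy iteration (Kakade and Langford, 2002). Recent bounds for autoregressive policies (Li et al., 2025; Qi et al., 2026) control the error of token-level surrogates for a fixed reward. The error studied here arises because the local energy itself changes with the policy.

**Ground-state optimization.** Neklyudov et al. (2023) describe imaginary-time evolution as a Fisher–Rao flow of the Born distribution. Claisse et al. (2023) study this flow and its implicit entropic discretization. Zhang et al. (2026) avoid the step restriction of SR by projected inverse iteration, which solves a linear system involving a shifted Hamiltonian. Exact imaginary-time steps and inverse iteration can take large steps, but they apply an exponential or inverse of $H$. Our explicit step applies only a stochastic matrix to the local energy, so its walkers carry no signs or exponential weights. Grohs and Nobile (2026) treat heavy-tailed sampling noise, which we do not address.

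**Borrowed tools.** The calculation behind Proposition 3.1 also underlies the lattice fixed-node bound (ten Haaf et al., 1995). The Born walk is the importance-sampled walk of Green's function Monte Carlo with its weights dropped; see Gispen and Lamacraft (2022) for the reinforcement-learning view. Lemma A.1 is a resolvent version of the classical entropy-dissipation identity for Markov processes, whose integrand is the score entropy of Lou et al. (2024). The telescoping in Theorem 4.5 is the standard relative-smoothness argument (Bauschke et al., 2017; Lu et al., 2018). Our contribution there is the size-independent smoothness constant. Inequality (12) runs in the opposite direction to approximate tensorization of entropy (Caputo et al., 2015), which needs weak dependence.

## 7 Conclusion

The extensive coefficient in the PWO bound is caused by updates that oscillate between coupled configurations. Finite-range networks limit such oscillations, and a short random walk damps them for any network. In both cases the staggered surrogate admits a size-independent penalty. With the walk, the number of updates needed for a given energy accuracy per spin is also independent of system size for stoquastic Hamiltonians.

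# Appendix

## A Mathematical Statements

Throughout, $\rho=\sqrt r$ and $W_{su}=\psi(s)^*H_{su}\psi(u)$. Then $W_{us}=W_{su}^*$ and $\sum_uW_{su}=P_s(E[\psi]+A_\psi(s))$.

### A.1 Proof of Proposition 3.1

Since $\operatorname{Re}W$ is symmetric and $\mathbb E_Pr=1$,

$$E[\rho\psi]=\sum_{s,u}\rho_s\rho_u\operatorname{Re}W_{su},\qquad E[\psi]+\mathbb E_P[rA^{\mathrm R}_\psi]=\sum_{s,u}\frac{\rho_s^2+\rho_u^2}2\operatorname{Re}W_{su}.$$

Subtracting gives

$$E[\rho\psi]-E[\psi]-\mathbb E_P[rA^{\mathrm R}_\psi]=-\frac12\sum_{s\ne u}(\rho_s-\rho_u)^2\operatorname{Re}W_{su}.\tag{8}$$

The right side has absolute value at most $\mathcal D_{\mathrm{mod}}$. It equals $\mathcal D_{\mathrm{mod}}$ when $H$ is stoquastic and $\psi>0$.

For the phase, put

$$\varphi(t)=E[e^{it\alpha}\rho\psi]=\sum_{s,u}\rho_s\rho_uW_{su}e^{-it(\alpha_s-\alpha_u)}.$$

Differentiating,

$$\varphi'(0)=2\sum_{s,u}\alpha_s\rho_s\rho_u\operatorname{Im}W_{su}=2\mathbb E_P[r\alpha A^{\mathrm I}_{\rho\psi}],\qquad|\varphi''(t)|\le2\mathcal D_{\mathrm{arg}}.\tag{9}$$

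Taylor's theorem gives $|\varphi(1)-\varphi(0)-\varphi'(0)|\le\mathcal D_{\mathrm{arg}}$. Adding (8) completes the proof. ∎

### A.2 Comparison with Infidelity

Let $s,u$ be independent with law $P$, and put $\Delta=\alpha_s-\alpha_u$. Then

$$\mathcal I=1-\mathbb E[\rho_s\rho_u\cos\Delta]=\operatorname{Var}_P\rho+\mathbb E[\rho_s\rho_u(1-\cos\Delta)].$$

In the clipping box, $\rho\le\sqrt2$ and $|\Delta|\le\pi$. Using $\log r\le r-1$,

$$\mathrm{KL}(P'\|P)\le\operatorname{Var}_Pr=\tfrac12\mathbb E(\rho_s^2-\rho_u^2)^2\le8\operatorname{Var}_P\rho .$$

Using $1-\cos\Delta\ge2\Delta^2/\pi^2$,

$$\operatorname{Var}_{P'}\alpha=\tfrac12\mathbb E[\rho_s^2\rho_u^2\Delta^2]\le\tfrac{\pi^2}2\mathbb E[\rho_s\rho_u(1-\cos\Delta)].$$

Since $\pi^2/2<5$, we get $\mathcal K\le5\mathcal I$. The other bound in (5) follows from $\operatorname{Var}_Pr\le\epsilon^2$ and $|\alpha|\le\delta/2$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

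The matrix $R=\int_0^\infty\beta^{-1}e^{-t/\beta}e^{tL}\,dt$ is stochastic and has positive diagonal. In particular, it maps positive measures to positive measures.

For a differentiable convex function $f$ on an open interval, write

$$B_f(x,y)=f(x)-f(y)-f'(y)(x-y)\ge0,\qquad \Phi_f(\mu,\nu)=\sum_s\nu_sf(\mu_s/\nu_s).$$

**Lemma A.1 (Dissipation by the resolvent).** *Let $\nu>0$, and let $\mu/\nu$ take values in the domain of $f$. Put $\bar\mu=\mu R$, $\bar\nu=\nu R$ and $x=\bar\mu/\bar\nu$. For an admissible walk,*

$$\Phi_f(\mu,\nu)-\Phi_f(\bar\mu,\bar\nu)\ge\beta\sum_{s\ne u}|H_{su}|\sqrt{\bar\nu_s\bar\nu_u\,B_f(x_s,x_u)\,B_f(x_u,x_s)}.$$

*Proof.* Each $x_s$ is an average of values of $\mu/\nu$, so it lies in the domain of $f$. Define column vectors $v=f'(x)$ and $w=f(x)-xf'(x)$. A convex function lies above its tangents, so

$$\Phi_f(\mu,\nu)\ge\mu v+\nu w,\qquad\Phi_f(\bar\mu,\bar\nu)=\bar\mu v+\bar\nu w .$$

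By the definition of $R$, we have $\mu-\bar\mu=-\beta\bar\mu L$ and $\nu-\bar\nu=-\beta\bar\nu L$. Therefore

$$\begin{aligned}\Phi_f(\mu,\nu)-\Phi_f(\bar\mu,\bar\nu)&\ge\beta\sum_{s\ne u}\bar\nu_s\,c(s,u)\big[x_s(v_s-v_u)+w_s-w_u\big]\\&=\beta\sum_{s\ne u}\bar\nu_s\,c(s,u)\,B_f(x_s,x_u).\end{aligned}$$

Replace the terms $(s,u)$ and $(u,s)$ by their arithmetic mean. Bound this below by their geometric mean, and apply (3). ∎

**Lemma A.2 (Two-point inequality).** *For $f(x)=x\log x$ and $x,y>0$,*

$$\sqrt{B_f(x,y)B_f(y,x)}\ge2(\sqrt x-\sqrt y)^2.$$

*Proof.* By symmetry, assume $y\le x$. Direct integration shows that

$$B_f(x,y)=\int_y^x\frac{x-t}t\,dt,\qquad B_f(y,x)=\int_y^x\frac{y(x-t)}{t^2}\,dt .$$

By Cauchy–Schwarz, their geometric mean is at least $\sqrt y\int_y^x(x-t)t^{-3/2}dt=2(\sqrt x-\sqrt y)^2$. ∎

*Proof of Theorem 4.1.* Let $\bar{\mathcal D}_{\mathrm{mod}}$ and $\bar{\mathcal D}_{\mathrm{arg}}$ be the Dirichlet forms of the update $(\bar P'/\bar P,\bar\alpha)$ of $\bar\psi$. Apply Lemma A.1 with $f(x)=x\log x$, $\mu=P'$ and $\nu=P$. Together with Lemma A.2, it gives

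$$\mathrm{KL}(P'\|P)-\mathrm{KL}(\bar P'\|\bar P)\ge4\beta\,\bar{\mathcal D}_{\mathrm{mod}}.\tag{10}$$

Apply it again with $f(x)=x^2$, $\mu=\alpha P'$ and $\nu=P'$. Now $x=\bar\alpha$, $B_f(x,y)=(x-y)^2$, and $\mathbb E_{\bar P'}\bar\alpha=\mathbb E_{P'}\alpha$. Hence

$$\operatorname{Var}_{P'}\alpha-\operatorname{Var}_{\bar P'}\bar\alpha\ge2\beta\,\bar{\mathcal D}_{\mathrm{arg}}.\tag{11}$$

Adding half of (10) to (11) gives $\mathcal K-\bar{\mathcal K}\ge2\beta(\bar{\mathcal D}_{\mathrm{mod}}+\bar{\mathcal D}_{\mathrm{arg}})$. Proposition 3.1 for the relaxed pair, together with $\bar{\mathcal K}\ge0$, proves (6). The final claim follows from $\bar\psi=\psi$ and (5). ∎

*Proof of Corollary 4.2.* For the stated $r$ and $\alpha$,

$$\mathbb E_P[ra]+\frac{\mathrm{KL}(P'\|P)}{4\beta}=-\frac1{4\beta}\log\mathbb E_Pe^{-4\beta a},\qquad 2\mathbb E_{P'}[\alpha b]+\frac{\operatorname{Var}_{P'}\alpha}{2\beta}\le-2\beta\,\mathbb E_{P'}b^2 .$$

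Insert these into (6). Since $\mathbb E_Pa=\mathbb E_{\bar P}A^{\mathrm R}_{\bar\psi}=0$, Jensen's inequality makes the first term negative unless $a=0$. If $a=0$, then $r=1$ and $\chi=\bar\psi$. If also $b=0$, invertibility of $R$ gives $A_{\bar\psi}=0$, so $\bar\psi$ is an eigenvector. ∎

### A.4 Proof of Theorem 4.3

For a partition $\Pi$ of $\Omega$, define

$$\mathcal K(\Pi)=\sum_{Q\in\Pi}P'(Q)\Big[\tfrac12\mathrm{KL}\big(P'(\cdot|Q)\,\|\,P(\cdot|Q)\big)+\operatorname{Var}_{P'(\cdot|Q)}\alpha\Big].$$

By the chain rule for KL and the law of total variance, refining $\Pi$ cannot increase this quantity. Let $\mathcal K_X$ be its value for the partition that fixes all spins outside $X$. In particular, $\mathcal K_X\le\mathcal K$.

**One pair.** Let $u=s^X$ with $J_X>0$. Write

$$(P_s,P_u)=m(\cos^2\theta,\sin^2\theta),\qquad(P'_s,P'_u)=m'(\cos^2\theta',\sin^2\theta'),$$

with $\theta,\theta'\in(0,\pi/2)$. The ratio hypothesis gives $m\le2\kappa\sqrt{P_sP_u}$ and $m'\le2\kappa\sqrt{P'_sP'_u}$. Thus

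$$\sqrt{P_sP_u}(\rho_s-\rho_u)^2=\frac{mm'\sin^2(\theta-\theta')}{\sqrt{P_sP_u}}\le2\kappa m'\sin^2(\theta-\theta').$$

By Jensen's inequality, the conditional KL divergence on $\{s,u\}$ is at least $-\log\cos^2(\theta-\theta')\ge\sin^2(\theta-\theta')$. For the phase,

$$\sqrt{P'_sP'_u}(\alpha_s-\alpha_u)^2\le2\kappa\frac{P'_sP'_u}{m'}(\alpha_s-\alpha_u)^2=2\kappa m'\operatorname{Var}_{P'(\cdot|\{s,u\})}\alpha .$$

The pairs $\{s,s^X\}$ refine the partition defining $\mathcal K_X$. Summing over unordered pairs therefore gives

$$\mathcal D\le4\kappa\sum_XJ_X\mathcal K_X .$$

**Separated sets.** Let $X_1,\dots,X_n$ be disjoint, with no edge of $G$ between any two, and let $Y$ be their union. Each clique meets at most one $X_j$. Conditionally on the spins outside $Y$, the blocks are therefore independent under both $P$ and $P'$, and $\alpha$ is a sum of functions of single blocks. Conditional KL divergences and variances add, so

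$$\sum_j\mathcal K_{X_j}=\mathcal K_Y\le\mathcal K .$$

**Averaging.** We use the standard random-priority construction of an independent set. Give each $X$ with $J_X>0$ an independent exponential clock of rate $J_X$. Select $X$ if its clock rings first among all sets that meet its closed neighborhood in $G$. The selected sets are separated as above.

The neighborhood has at most $k(d+1)$ spins, so the competing rates, including $J_X$, sum to at most $k(d+1)\gamma$. Hence $X$ is selected with probability at least $J_X/(k(d+1)\gamma)$. Taking expectations gives

$$\sum_XJ_X\mathcal K_X\le k(d+1)\gamma\,\mathcal K.\tag{12}$$

Combine this with the bound on $\mathcal D$ and Proposition 3.1. ∎

### A.5 Proof of Theorem 4.4

Choose $M=H-V$ with $\|M\|=\Lambda$, and regard $\rho$ and $\alpha$ as diagonal matrices. Their commutators with $H$ and with $M$ coincide. For any real diagonal $f$ and any matrix $Z$, subtracting the midpoint of the range of $f$ shows that

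$$\|[f,Z]\|\le(\max f-\min f)\|Z\|.$$

The range of $\alpha$ has length at most $\delta$. That of $\rho$ has length at most $\omega=\sqrt{1+\epsilon}-\sqrt{1-\epsilon}\le\sqrt2\epsilon$.

The right side of (8) is $-\frac12\langle\psi|[\rho,[\rho,M]]|\psi\rangle$, so its absolute value is at most $\Lambda\omega^2/2$. Also $|\varphi''|\le\|[\alpha,[\alpha,M]]\|$, so the phase remainder is at most $\Lambda\delta^2/2$. Finally, (9) gives

$$S^{\mathrm{PWO}}-S=2\sum_{s\ne u}\alpha_s\rho_s(\rho_s-\rho_u)\operatorname{Im}W_{su}=2\operatorname{Im}\langle\alpha\rho\psi|[\rho,M]|\psi\rangle.\tag{13}$$

Since $\|\alpha\rho\psi\|\le\delta/2$, this is at most $\Lambda\omega\delta$ in absolute value. The three errors sum to $\Lambda(\omega+\delta)^2/2$. As $S^{\mathrm{PWO}}\le L^{\mathrm{clip}}$, the first claim follows.

For the second claim, take absolute values in (13), symmetrize, and apply Cauchy–Schwarz:

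$$|S^{\mathrm{PWO}}-S|\le\frac\delta2\sum_{s\ne u}|W_{su}|\,|\rho_s-\rho_u|(\rho_s+\rho_u)\le\frac\delta2\sqrt{2\mathcal D_{\mathrm{mod}}}\sqrt{2\mathcal D_{\mathrm{mod}}+4J}.$$

Here we used $(\rho_s+\rho_u)^2=(\rho_s-\rho_u)^2+4\rho_s\rho_u$ and $\sum_{s\ne u}|H_{su}|\sqrt{P'_sP'_u}\le J$. ∎

### A.6 Proof of Theorem 4.5

For stoquastic $H$, the function

$$e(P)=E[\sqrt P]=\sum_sH_{ss}P_s-\sum_{s\ne u}|H_{su}|\sqrt{P_sP_u}$$

is continuous and convex on the simplex. Taking absolute values of amplitudes cannot increase the energy, so $e(P_*)=E_0$. Put $F(P)=e(PR)$.

**Energy cost of the walk.** The flip walk flips a random set $\Xi$ that is independent of the starting configuration, and

$$\mathbb E|\Xi|\le\beta\sum_X|X|J_X\le\beta\gamma N.$$

Let $U_\Xi=\prod_{i\in\Xi}\sigma^x_i$. Conjugation by $U_\Xi$ changes only the terms $h_B$ that meet $\Xi$, so $\|U_\Xi HU_\Xi-H\|\le2g|\Xi|$. The distribution $P_*R$ is the average of the Born distributions of $U_\Xi\sqrt{P_*}$. By convexity,

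$$F(P_*)\le\mathbb E\,E[U_\Xi\sqrt{P_*}]\le E_0+2g\gamma\beta N.\tag{14}$$

**One update.** Apply the equality case of Proposition 3.1 and Theorem 4.1 with $\alpha=0$. For every positive distribution $Q$,

$$0\le F(Q)-F(P_t)-\mathbb E_Qa_t\le\frac1{4\beta}\mathrm{KL}(Q\|P_t).$$

By continuity, this holds for every distribution $Q$. The upper bound at $Q=P_{t+1}$ gives

$$F(P_{t+1})-F(P_t)\le\mathbb E_{P_{t+1}}\xi_t.\tag{15}$$

The lower bound at $Q=P_*$ gives

$$F(P_t)-F(P_*)\le-\mathbb E_{P_*}\xi_t+\frac1{4\beta}\mathbb E_{P_*}\log\frac{P_{t+1}}{P_t}.$$

**Summation.** Add the last two inequalities and sum over $t$. Since $P_T/P_0\le2^N$,

$$\sum_{t=1}^T\big(F(P_t)-F(P_*)\big)\le\frac{N\log2}{4\beta}+\sum_{t=0}^{T-1}\big(\mathbb E_{P_{t+1}}\xi_t-\mathbb E_{P_*}\xi_t\big).$$

Together with (14), this proves the general statement.

For the exact iteration, $\xi_t$ is the constant $-\frac1{4\beta}\log\mathbb E_{P_t}e^{-4\beta a_t}$. It is nonpositive because $\mathbb E_{P_t}a_t=0$. The error terms therefore vanish, and (15) shows that $F(P_t)$ is nonincreasing. Its last value is at most its average, which proves (7). ∎

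### A.7 Proof of Proposition 5.1

Take $r=1$ and $\alpha=\theta s_1\cdots s_m$. The reference state is an eigenvector, so every surrogate vanishes. Direct calculation gives

$$E[\psi']-E[\psi]=2hm\sin^2\theta,\qquad\mathcal I=\sin^2\theta,\qquad\mathcal K=\theta^2 .$$

Let $\theta\to0$. The choice $m=N$ proves (1) of the proposition. For (2), take $m=d+1$ and let $G$ consist of a clique on these spins. Then $k=\kappa=1$ and $\gamma=h$.

Flipping a random set $\Xi$ preserves the uniform distribution and gives $\bar\alpha=q\alpha$, where $q=\mathbb E(-1)^{|\Xi\cap\{1,\dots,m\}|}$. The relaxed error is $2hm\sin^2(q\theta)$, and $\bar{\mathcal K}=q^2\theta^2$.

For (3), use the flip walk with $m=1$, so that $q=1/(1+2h\beta)$. The ratio of the error to $\mathcal K-\bar{\mathcal K}$ tends to $1/(2\beta(1+h\beta))$, which approaches $1/(2\beta)$ as $h\to0$. At $h=1/(2\beta)$, the ratio of the error to $\mathcal K$ tends to $1/(4\beta)$.

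For (4), take $m=\lfloor1/(4p)\rfloor$, which lies between $1/(8p)$ and $N$. A union bound gives $q\ge1-2pm\ge\frac12$. The coefficient must therefore be at least $2hmq^2\ge h/(16p)$. The upper bound is Theorem 4.1. ∎

### A.8 Proof of Proposition 5.2

The product state with $\langle\sigma^x\rangle=\frac12$ and $\langle\sigma^z\rangle=\frac{\sqrt3}2$ shows that $E_0\le-\frac54N$. With $Z=\sum_i\sigma^z_i\sigma^z_{i+1}$, every state has energy at least $-N-\langle Z\rangle$. It suffices to prove $\langle Z\rangle\le\sqrt{8NT}$ in the state $\psi_T$.

**Clipped updates.** Each update has $r\le2$, so $|\psi_T|^2\le2^{T-N}$. For $\lambda>0$, Jensen's inequality and the partition function of the classical Ising ring give

$$e^{\lambda\langle Z\rangle}\le2^T(\cosh^N\lambda+\sinh^N\lambda)\le2^{T+1}e^{N\lambda^2/2}.$$

Optimizing over $\lambda$ yields $\langle Z\rangle\le\sqrt{2N(T+1)\log2}\le\sqrt{8NT}$.

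**Krylov states.** Put $n_i=(1-\sigma^x_i)/2$. The operator $\sum_in_i$ annihilates $|+\rangle$, and each application of $H$ raises its eigenvalue by at most two. Hence $\sum_i\langle n_i\rangle\le2T$. The Pauli operators $\sigma^x_i$ and $\sigma^z_i\sigma^z_{i+1}$ anticommute, so

$$\langle\sigma^z_i\sigma^z_{i+1}\rangle^2\le1-\langle\sigma^x_i\rangle^2\le4\langle n_i\rangle .$$

Cauchy–Schwarz gives $\langle Z\rangle\le\sqrt{8NT}$. ∎

To see that minimizing the bound (1) produces Krylov states, put $\lambda=\|H-E[\psi]\|$. The right side of that bound equals $2\lambda-2\operatorname{Re}\langle\psi'|\lambda+E[\psi]-H|\psi\rangle$. Its minimizer is $\psi'\propto(\lambda+E[\psi]-H)\psi$, which has positive overlap with $\psi$ as required.

## B Additional Sections

### B.1 Cost of Relaxation

A relaxed state is sampled exactly by sampling the network and running the walk. The flip walk makes at most $\beta\gamma N$ jumps on average. Started from $P$, the Born walk makes at most $\beta J$ jumps on average. Its endpoint again has law $P$, so the advantage stored in step 1 of Algorithm 1 has the same variance as in PWO.

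Relaxed amplitudes are averages. For a general network they must be estimated or fitted by another network. They can be computed exactly when $P$ is a matrix product, such as a hidden Markov model, and the walk flips single spins at a common rate $h$. In that case

$$\bar P(u)=\mathbb E\sum_sP(s)\prod_i\frac{1+x\,s_iu_i}2,\qquad x=e^{-2h\tau},\qquad\mathbb Ex^j=\frac1{1+2h\beta j},$$

where $\tau$ is the duration of the walk. The sum is a polynomial of degree at most $N$ in $x$, obtained by multiplying $N$ matrices. Causer et al. (2024) use this closure of matrix products under noise for discrete diffusion models.

### B.2 Limitations

Theorem 4.5 counts updates. It does not bound running time, network size or the number of samples. Large updates can make importance weights highly variable, so the inner problems may require fresh samples. Global convergence is proved only for stoquastic Hamiltonians, and we do not know whether the rate $T^{-1/2}$ is optimal. We report no numerical experiments.
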